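# A Short Proof that Expected Regret and Pseudo-Regret are Equivalent on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson and Leith (2022) proved that, for bounded independent linear losses on a polytope with a unique optimal action, expected regret exceeds pseudo-regret by $o(1)$, and never by more than $(5/2)D^2B^2/\Delta$. Here $D$ is the diameter, $B$ bounds the noise and $\Delta$ is the suboptimality gap. Their proof rests on a concentration inequality for martingales in Banach spaces. We show that both conclusions follow from one deterministic inequality and the second and fourth moments of the noise. The proof is self-contained, uses no concentration inequality, and lowers the constant from $5/2$ to $1/4$.

**Keywords:** online linear optimisation, pseudo-regret, moment bounds

## 1. Introduction

A player picks actions $x_1,x_2,\ldots$ from a polytope and pays $\ell_t\cdot x_t$ on turn $t$, where the loss vectors $\ell_t$ are random. After $T$ turns there are two natural benchmarks. The *expected regret* $\mathbb E[R_T]$ compares the player with the fixed action that turned out best. The *pseudo-regret* $\overline R_T$ compares the player with the fixed action that is best on average. Theorem 2 of Anderson and Leith (2022) says that if the latter action is unique then

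$$\mathbb E[R_T]-\overline R_T\to0\qquad\text{and}\qquad \mathbb E[R_T]-\overline R_T\le \frac52\,\frac{D^2B^2}{\Delta}\quad\text{for every }T. \tag{1}$$

Thus guarantees on pseudo-regret transfer to expected regret, whatever the algorithm and the feedback.

This paper gives a shorter proof of (1) under the same hypotheses. Each suboptimal vertex has an expected handicap of at least $T\Delta$, and the cumulative noise $S_T$ can make up at most $D\|S_T\|$ of it. So hindsight is worth at most the positive part of $D\|S_T\|-T\Delta$. Bounding this by a square gives the uniform estimate, and bounding it by a fourth power gives convergence to zero.

The whole proof consists of Lemma 1 and Theorem 1. It uses nothing from the later sections or the Appendix.

### 1.1 Previous Bounds on the Difference

Anderson and Leith use Cauchy–Schwarz in $L^2$ to separate the size of the noise from the event that the two benchmarks disagree. They apply Theorem 3.5 of Pinelis (1994) to each factor, integrate a tail bound, and maximise the resulting function of $T$. We know of no other proof of the full statement. Two of our steps come from theirs: the cancellation of the player's losses (their Lemma 1) and the comparison of vertices (their display (2)). They use that comparison to decide *whether* a suboptimal vertex can win. We keep the *amount* by which it can win, and this makes the separation, the concentration inequality, the integral and the maximisation unnecessary.

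Several related bounds are known. Huang et al. (2016) show that Follow-the-Leader has bounded expected regret for i.i.d. losses on a polytope with a unique optimiser, which implies the difference is bounded. Gupta et al. (2019, Appendix C) pass from pseudo-regret to realised regret with high probability for multi-armed bandits. Hu et al. (2026, Lemma 3.1) use concentration to bound the difference by $O(\log(A)/\Delta)$ for $A$ experts with i.i.d. losses in $[0,1]$ and a unique best expert. Aldridge (2026, Theorem 11) bounds the value of hindsight by a diameter times a standard deviation, which here gives order $DB\sqrt T$.

Our tools are classical. The count in Lemma 1 is the one in Cantelli's proof of the strong law of large numbers (see Durrett, 2019, Section 2.3). Bounding an expected positive part through a quadratic majorant is familiar from Scarf (1958).

## 2. Notation

Write $\|\cdot\|$ for the Euclidean norm and $z_+=\max\{z,0\}$.

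**Assumption 1** The domain $\mathcal P\subset\mathbb R^d$ is a polytope with vertex set $\mathcal V$ and diameter $D$.

**Assumption 2** The losses $\ell_1,\ell_2,\ldots$ are independent with common mean $\bar\ell$, and $\|\ell_t-\bar\ell\|\le B$ almost surely. The function $x\mapsto\bar\ell\cdot x$ has exactly one minimiser $v^*$ on $\mathcal P$.

The losses need not be identically distributed. A linear function attains its minimum over $\mathcal P$ at a vertex, so $v^*\in\mathcal V$. We exclude the trivial case where $\mathcal P$ is a point, and set

$$\Delta=\min_{v\in\mathcal V\setminus\{v^*\}}\bar\ell\cdot(v-v^*)>0,\qquad X_t=\ell_t-\bar\ell,\qquad S_T=\sum_{t=1}^TX_t.$$

For actions $x_t\in\mathcal P$ chosen by any rule, the two regrets are

$$\mathbb E[R_T]=\mathbb E\Big[\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in\mathcal P}\sum_{t=1}^T\ell_t\cdot x\Big],\qquad \overline R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t\cdot x_t-\sum_{t=1}^T\ell_t\cdot v^*\Big].$$

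## 3. Preliminaries

Independence enters the proof only through the following count.

**Lemma 1** Under Assumption 2 we have $\mathbb E\|S_T\|^2\le TB^2$ and $\mathbb E\|S_T\|^4\le3T^2B^4$.

**Proof** Expand

$$\|S_T\|^2=\sum_{i,j}X_i\cdot X_j,\qquad \|S_T\|^4=\sum_{i,j,k,m}(X_i\cdot X_j)(X_k\cdot X_m).$$

A term in which some index occurs exactly once has mean zero, since it is linear in a centred vector independent of the others. In every remaining term the indices are equal in pairs. The first sum has $T$ such terms, each at most $B^2$. Four positions can be paired in three ways, so the second sum has at most $3T^2$ such terms, each at most $B^4$. ■

## 4. Polytopes

The next theorem contains both parts of (1).

**Theorem 1** Under Assumptions 1 and 2, for every $T\ge1$,

$$0\le\mathbb E[R_T]-\overline R_T\le\min\left\{\frac{D^2B^2}{4\Delta},\ \frac{3D^4B^4}{\Delta^3T}\right\}.$$

**Proof** The player's losses cancel and the minimum over $\mathcal P$ is attained at a vertex, so

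$$\mathbb E[R_T]-\overline R_T=\mathbb E\max_{v\in\mathcal V}\Big[S_T\cdot(v^*-v)-T\bar\ell\cdot(v-v^*)\Big].$$

Put $a=D\|S_T\|$ and $b=T\Delta$. The bracket is zero for $v=v^*$. For every other vertex it is at most $a-b$, by Cauchy–Schwarz and the definition of $\Delta$. Hence

$$0\le\mathbb E[R_T]-\overline R_T\le\mathbb E(a-b)_+. \tag{2}$$

Now $(a-b)_+\le a^2/(4b)$, because $(a-2b)^2\ge0$. Also $(a-b)_+\le a^4/b^3$, because the left side vanishes unless $a>b$, and then $a\le a^4/b^3$. By Lemma 1 these two majorants have expectations at most

$$\frac{D^2\cdot TB^2}{4T\Delta}=\frac{D^2B^2}{4\Delta}\qquad\text{and}\qquad\frac{D^4\cdot3T^2B^4}{T^3\Delta^3}=\frac{3D^4B^4}{\Delta^3T}.\qquad ■$$

## 5. Examples

Two examples show how much room is left in the argument. Both have $\mathcal P=[0,1]$ and $\bar\ell>0$. Thus $v^*=0$, $D=1$, $\Delta=\bar\ell$ and

$$\mathbb E[R_T]-\overline R_T=\mathbb E\Big(-\sum_{t=1}^T\ell_t\Big)_+.$$

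### 5.1 The Constant is Within a Factor of Two

Let $\ell_1$ equal $3/2$ or $-1/2$ with equal probability. Then $B=1$ and $\Delta=1/2$, and at $T=1$ the difference is $1/4=D^2B^2/(8\Delta)$. So the constant $1/4$ in Theorem 1 cannot be replaced by anything below $1/8$.

### 5.2 The Second Moment is Not Sufficient

The uniform bound needs only $\mathbb E[X_s\cdot X_t]=0$ for $s\ne t$ in place of independence. Convergence to zero needs more, which is why we used a fourth moment.

**Lemma 2** There are uncorrelated real losses with $\bar\ell=1/4$ and $B=1$ such that $\mathbb E[R_T]-\overline R_T\ge1/12$ on the domain $[0,1]$ for every $T$.

**Proof** Take $\theta$ uniform on $[0,\pi]$ and $\ell_t=1/4-\cos(t\theta)$. The cosines are centred and orthogonal. With probability $1/(3T)$ we have $\theta\le\pi/(3T)$. On this event $\cos(t\theta)\ge1/2$ for all $t\le T$, so $-\sum_{t\le T}\ell_t\ge T/4$. The difference is therefore at least $(T/4)/(3T)=1/12$. ■

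## 6. Variants of the Main Theorem

The proof never counts vertices. It applies unchanged to any compact convex domain, with $\mathcal V$ the set of extreme points, provided the infimum defining $\Delta$ is positive.

The statement (1) gives no rate, but on the way to it Anderson and Leith obtain

$$\mathbb E[R_T]-\overline R_T\le2\sqrt2\,DB\sqrt T\exp\Big(-\frac{\Delta^2T}{4D^2B^2}\Big). \tag{3}$$

They also remark that martingale noise is allowed. We recover both features by putting an exponential majorant into (2).

**Theorem 2** Let $B>0$. Suppose Assumptions 1 and 2 hold, with independence weakened to $\mathbb E[X_t\mid X_1,\ldots,X_{t-1}]=0$. Then

$$\mathbb E[R_T]-\overline R_T\le\frac2e\,\frac{D^2B^2}{\Delta}\exp\Big(-\frac{\Delta^2T}{2D^2B^2}\Big).$$

**Proof** The derivation of (2) did not use independence. Since $z_+\le e^{z-1}$ and $e^z\le2\cosh z$, for every $\mu>0$ we have

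$$\mathbb E(a-b)_+\le\frac2{e\mu}\,e^{-\mu b}\,\mathbb E\cosh(\mu a)\le\frac2{e\mu}\exp\Big(-\mu T\Delta+\frac{\mu^2D^2B^2T}2\Big).$$

The last step is Lemma 3 of the Appendix with $\lambda=\mu D$. Take $\mu=\Delta/(D^2B^2)$. ■

To compare with (3), put $u=\Delta\sqrt T/(DB)$ and divide all bounds by $DB\sqrt T$. Then (3) becomes $2\sqrt2\,e^{-u^2/4}$. For $u\ge1$, Theorem 2 gives the smaller value $2e^{-u^2/2}/(eu)$. For $u\le1$, use (2) and Lemma 1 in the form $\mathbb E(a-b)_+\le\sqrt{\mathbb Ea^2}\le DB\sqrt T$, which gives $1<2\sqrt2\,e^{-1/4}$. So (3) is improved at every horizon.

## 7. Summary and Conclusions

The advantage of hindsight is at most $(D\|S_T\|-T\Delta)_+$ on every sample path. Together with two moments of $S_T$, this proves the theorem of Anderson and Leith with a constant ten times smaller and no dependence on the dimension or the number of vertices. The best constant in the uniform bound lies between $1/8$ and $1/4$, and we have not determined it.

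## Appendix

The following known estimate is used only for Theorem 2. Working with the hyperbolic cosine of the norm follows Pinelis and Sakhanenko (1986) and Pinelis (1994). The comparison with steps parallel to the current sum resembles arguments in McMahan and Orabona (2014).

**Lemma 3** Let $B>0$. Suppose $\|X_t\|\le B$ and $\mathbb E[X_t\mid X_1,\ldots,X_{t-1}]=0$ almost surely for all $t$. Then $\mathbb E\cosh(\lambda\|S_T\|)\le\exp(\lambda^2B^2T/2)$ for all $\lambda>0$.

**Proof** The function $\phi(y)=\cosh(\lambda\sqrt y)$ is a power series in $y$ with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. Condition on $X_1,\ldots,X_{t-1}$. Put $r=\|S_{t-1}\|$ and write $S_{t-1}\cdot X_t=rBz$, with $z=0$ if $r=0$. Then $|z|\le1$, the conditional mean of $z$ is zero, and

$$\|S_t\|^2\le r^2+2rBz+B^2=\frac{1+z}2(r+B)^2+\frac{1-z}2(r-B)^2.$$

Applying $\phi$ shows that the conditional mean of $\cosh(\lambda\|S_t\|)$ is at most

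$$\tfrac12\cosh(\lambda r+\lambda B)+\tfrac12\cosh(\lambda r-\lambda B)=\cosh(\lambda r)\cosh(\lambda B).$$

Induction from $S_0=0$ gives $\mathbb E\cosh(\lambda\|S_T\|)\le\cosh(\lambda B)^T$. Finally $\cosh x\le e^{x^2/2}$, since $(2k)!\ge2^kk!$. ■

## References

Irene Aldridge. Regret equals integrated covariance: Exact identities for the value of information in stochastic optimization. arXiv:2611.05227, 2026.

Daron Anderson and Douglas J. Leith. Expected regret and pseudo-regret are equivalent when the optimal arm is unique. *Journal of Machine Learning Research*, 23(293):1–12, 2022.

Rick Durrett. *Probability: Theory and Examples*. Cambridge University Press, fifth edition, 2019.

Anupam Gupta, Tomer Koren, and Kunal Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *Conference on Learning Theory*, 2019. arXiv:1902.08647.

Ting Hu, Luanda Cai, and Emmanouil-Vasileios Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348, 2026.

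Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. In *Advances in Neural Information Processing Systems*, pages 4970–4978, 2016.

H. Brendan McMahan and Francesco Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *Conference on Learning Theory*, 2014.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for the probabilities of large deviations. *Theory of Probability and its Applications*, 30(1):143–148, 1986.

Herbert Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.
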